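\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\N}{\;\mathsf{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\IS}{\mathrm{I}\Sigma_2}
\newcommand{\hs}{\leadsto}
\newcommand{\red}{\mathrel{\rhd}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\To}{\Rightarrow}
\newcommand{\Iff}{\Leftrightarrow}

\begin{document}
\title{Completeness under Hypotheses in Reflective Grounded Arithmetic:\\
Kripke Frames and Verified Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ford proved that a term of reflective grounded arithmetic (RGA) is derivable from no hypotheses exactly when it evaluates to true. That coincidence breaks down under hypotheses, and its semantic side is itself defined by a search for RGA proofs. This paper proves two completeness theorems that allow hypotheses and whose semantics do not mention RGA proofs. First, for all well-formed terms and finite contexts, derivability equals consequence in a class of Kripke frames with possibly nonstandard numbers. Ford's evaluation of closed terms is the least world of one such frame. Second, a $\Sigma_4$ arithmetical hypothesis entails a prenex arithmetical conclusion exactly when some oracle machine turns winning strategies for the one into winning strategies for the other, provably in $\IS$ relative to the oracle. The bound is sharp: the equivalence fails for a $\Pi_4$ hypothesis. It follows that the grounded-true $\Pi_2$ sentences are exactly the $\Pi_2$ theorems of $\IS$, and that the functions RGA proves total are exactly the multiply recursive ones. In particular, some function of G\"odel's System~T is not provably total in RGA.
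\end{abstract}

\section{Introduction}

A completeness theorem is most informative when it covers reasoning from assumptions and when its semantics can be understood without the proof system. Ford's \emph{reflective grounded arithmetic} \cite{ford} is an untyped arithmetic with unrestricted recursion, strong Kleene connectives, and induction for every term. Its central theorem identifies provability with \emph{grounded truth}, that is, with evaluation to true.

Ford points out two limits of this theorem. Completeness fails under hypotheses, already under the hypothesis that a variable is a number. And grounded truth is relative to the system, because a universal statement is evaluated by looking for an RGA proof. The theorem therefore does not tell us which universal statements are grounded-true.

This paper removes the first limit by extending the semantics. It removes the second, for arithmetical sentences, by describing grounded truth in terms of classical arithmetic with $\Sigma_2$ induction, $\IS$. The results are the following.

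\begin{itemize}
\item \textbf{Strong completeness.} For all well-formed terms, $\Gamma\vdash c$ holds exactly when $c$ follows from $\Gamma$ in every \emph{grounded frame}, a Kripke frame of partial valuations. A single frame suffices, and its least world is Ford's evaluation of closed terms (Theorem~\ref{thm:frames}). Other worlds must be allowed nonstandard numbers.

\item \textbf{Entailment as verified reduction.} For a $\Sigma_4$ hypothesis $\psi$ and a prenex conclusion $\varphi$ of any complexity, RGA derives $\varphi$ from $\psi$ exactly when relativized $\IS$ verifies an algorithm that converts winning strategies for $\psi$ into winning strategies for $\varphi$ (Theorem~\ref{thm:main}).

\item \textbf{Grounded truth identified.} A prenex sentence is grounded-true exactly when it has a computable winning strategy verified in $\IS$. For a $\Pi_2$ sentence this just means that $\IS$ proves it (Corollary~\ref{cor:truth}).

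\item \textbf{Provably total functions.} The functions that RGA proves total, by any closed term at all, are exactly the multiply recursive functions (Theorem~\ref{thm:total}). Ford showed that they include Ackermann's function, and gave no upper bound.

\item \textbf{Limit: $\Pi_4$ hypotheses.} The reduction theorem fails for a $\Pi_4$ hypothesis and a $\Sigma_1$ conclusion (Theorem~\ref{thm:sharp}).
\end{itemize}

\paragraph{Relation to other papers.}
These results address three questions from the conclusion of \cite{ford}. They supply a strongly complete semantics. They place RGA, as measured by its $\Pi_2$ theorems, at $\IS$, whose ordinal is $\omega^{\omega^\omega}$. And they show that RGA does not prove every System~T function total. Unlike the proofs in \cite{ford}, the proofs here have not been machine-checked.

Section~\ref{sec:bg} recalls RGA. Section~\ref{sec:core} states the two completeness theorems, Section~\ref{sec:power} draws their consequences, and Section~\ref{sec:limits} gives their limits. Section~\ref{sec:related} discusses earlier work and the origin of the methods. The appendices contain the full proofs.

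\section{Background}\label{sec:bg}

\subsection{The RGA Formal System}

All terms in this paper are well-formed. We use named variables and write application by juxtaposition:
\[
t ::= x \mid \bot \mid 0 \mid St \mid t=t \mid \neg t \mid t\lor t \mid \lambda x.t \mid t\,t \mid \cR \mid \cA .
\]
The numeral for $n$ is $\bar n$. We abbreviate $t=t$ by $t\N$, $\neg(\neg a\lor\neg b)$ by $a\land b$, $\neg a\lor b$ by $a\to b$, $\cA(\lambda x.b)$ by $\forall x\,b$, and $\neg\forall x\,\neg b$ by $\exists x\,b$. The term $p[a]$ results from putting $a$ for a distinguished variable $v$ of $p$. The \emph{head steps}, for any argument list $\vec s$, are
\[
(\lambda x.b)\,a\,\vec s\hs b[a/x]\,\vec s,\qquad
\cR\,g\,h\,0\,\vec s\hs g\,\vec s,\qquad
\cR\,g\,h\,(S\bar k)\,\vec s\hs h\,\bar k\,(\cR\,g\,h\,\bar k)\,\vec s .
\]
A judgment $\Gamma\vdash c$ has a finite context $\Gamma$. In the following list of rules, $\To$ separates premises from conclusion and $\Iff$ marks rules in both directions. The common context is suppressed, brackets show added hypotheses, and $x$ is fresh.
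\begin{center}\small
\begin{tabular}{ll}
structural & hypothesis, weakening, cut, substitution of any term for a variable\\
truth values & $a\Iff a=\bar1$;\quad $\neg a\Iff a=0$\\
connectives & $a\Iff\neg\neg a$;\quad $a,\neg a\To c$;\quad $a\To a\lor b$;\quad $b\To a\lor b$;\\
 & $\neg a,\neg b\Iff\neg(a\lor b)$;\quad $a\lor b,\ [a]\,c,\ [b]\,c\To c$\\
equality & $a=b\To b=a$;\quad $a\ne b\To b\ne a$;\quad $a=b,\ p[a]\To p[b]$;\\
 & $a\N,\ b\N\To a=b\lor a\ne b$;\quad $a=b\lor a\ne b\To (a\N)\land(b\N)$\\
numbers & $\To0\N$;\quad $a\N\Iff Sa\N$;\quad $a\N\To Sa\ne0$;\\
 & $a\ne b\Iff Sa\ne Sb$;\quad $Sa=Sb\To a=b$;\quad $\bot\N\To c$\\
induction & $a\N,\ \ p[0],\ \ [x\N,\,p[x]]\ p[Sx]\To p[a]$\\
conversion & for $c\hs c'$:\quad $c\Iff c'$;\quad $\neg c\To\neg c'$;\quad $c'\N\To c=c'$\\
unfolding & $m\N,\ h\,m\,(\cR\,g\,h\,m)\N\To\cR\,g\,h\,(Sm)=h\,m\,(\cR\,g\,h\,m)$\\
quantifier & $[x\N]\ u\,x\To\cA u$;\quad $\cA u,\ a\N\To u\,a$;\\
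 & $\neg(u\,a),\ a\N\To\neg(\cA u)$;\quad $\neg(\cA u),\ [x\N,\,\neg(u\,x)]\ c\To c$
\end{tabular}
\end{center}
Transitivity of equality is derivable, and $a=b$ entails $a\N$, $b\N$ and $Sa=Sb$ \cite{ford}.

Ford's evaluation is call-by-name, with $1$ for true and $0$ for false. It makes $\cA u$ true when $x\N\vdash u\,x$ is derivable, and false when some $\neg(u\,\bar n)$ is a theorem. We use it only through the following result.

\begin{thm}[Ford \cite{ford}]\label{thm:ford}
A term $c$ is grounded-true iff $\vdash c$, and it evaluates to $n$ iff $\vdash c=\bar n$. If $\vdash c\N$, then $c$ has a value. No term is both provable and refutable. If $\vdash a\lor b$, then $\vdash a$ or $\vdash b$. If $\vdash\neg(\cA u)$, then $\vdash\neg(u\,\bar n)$ for some $n$.
\end{thm}

\subsection{Arithmetic and Strategies}

An \emph{arithmetical} formula is a first-order formula in the language of primitive recursive arithmetic, PRA. We read each function symbol as a closed RGA term. Initial functions and compositions are the evident abstractions, and the function defined by recursion from $G$ and $H$ is
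\[
\lambda\vec x\,y.\ \cR\,(G\,\vec x)\,(\lambda k\,r.\,H\,\vec x\,k\,r)\,y .
\]
Every arithmetical formula is thereby a term. When its free variables are assumed to be numbers, it is interderivable with a prenex formula (Lemma~\ref{lem:prenex}). A prenex formula is $\Sigma_4$ if its prefix is a subsequence of $\exists\forall\exists\forall$, and similarly for the other classes.

We code finite sequences bijectively by numbers. We write $|s|$ for length, $s_i$ for entries, $\sqsubseteq$ for the prefix order, and $f\res\ell$ for $\langle f(0),\dots,f(\ell-1)\rangle$. The classical theory $\IS(f)$ is PRA with a unary function symbol $f$ and induction for $\Sigma_2$ formulas in $f$, where bounded quantifiers are allowed in the matrix. Induction for $\Pi_2$ formulas gives the same theory, which also proves the $\Sigma_2$ least number principle \cite[Ch.~I]{hp}.

\begin{defi}
Let $\varphi(\vec p)$ be prenex, with bound variables $x_1,\dots,x_r$ in that order and matrix $\theta$. A function $f$ \emph{wins} $\varphi(\vec p)$ if $\theta$ holds for all $\vec x$ such that $x_j=f\langle x_1,\dots,x_{j-1}\rangle$ at every existential position $j$.

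For prenex $\psi(\vec p)$ and $\varphi(\vec p)$, write $\psi\red\varphi$ if there is an oracle machine $e$ for which $\IS(f)$ proves: for all $\vec p$, if $f$ wins $\psi(\vec p)$, then $q\mapsto\{e\}^f(\vec p,q)$ is total and wins $\varphi(\vec p)$. We call $e$ a \emph{verified reduction}.
\end{defi}

\section{Core Metatheory}\label{sec:core}

\subsection{Strong Completeness}

A \emph{world} $w$ has a set $V_w$ of variables and a set $N_w$ of numbers. The set $N_w$ has an element $0$ and an injection $S:N_w\to N_w\setminus\{0\}$. The world also has a partial map $|\cdot|$ from terms over $V_w$ to $N_w$. A term is \emph{defined} if it has a value, \emph{true} if its value is $S0$, and \emph{false} if its value is $0$. With $\simeq$ for Kleene equality, we require:
\begin{enumerate}
\item[(W1)] $|0|=0$, $|Sa|\simeq S|a|$, and $\bot$ is undefined.
\item[(W2)] $a=b$ is true (false) iff $a$ and $b$ are defined with equal (different) values. $\neg a$ is true (false) iff $a$ is false (true). $a\lor b$ is true iff a disjunct is true, and false iff both are false. $\cA u$ is false iff $u\,a$ is false for some defined $a$.
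\item[(W3)] If $a$ and $b$ have the same value, then $|p[a]|\simeq|p[b]|$.
\item[(W4)] Let $c\hs c'$. If $c'$ is defined, or $c$ is true or false, then $c$ and $c'$ have the same value. If $m$ and $h\,m\,(\cR\,g\,h\,m)$ are defined, then $\cR\,g\,h\,(Sm)$ has the value of the latter.
\end{enumerate}
A \emph{grounded frame} is a preordered set of worlds in which variables and true terms persist upward, and in which every world $w$ satisfies:
\begin{enumerate}
\item[(W5)] $\cA u$ is true at $w$ iff $u\,a$ is true at $w'$ whenever $w'\ge w$ and $a$ is defined at $w'$.
\item[(W6)] Suppose $p[0]$ is true at $w$, and at every $w'\ge w$ the truth of $p[a]$, for defined $a$, implies that of $p[Sa]$. Then $p[a]$ is true at $w$ for every defined $a$.
\end{enumerate}
Write $\Gamma\models c$ if, at every world $w$ of every grounded frame, every substitution of terms over $V_w$ that makes $\Gamma$ true makes $c$ true.

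\begin{thm}[strong completeness]\label{thm:frames}
$\Gamma\vdash c$ iff $\Gamma\models c$. Moreover, one grounded frame refutes all underivable judgments and has a least world whose valuation is Ford's evaluation of closed terms.
\end{thm}

\begin{proof}[Proof sketch]
The worlds are the consistent theories that have the disjunction and witness properties. By Theorem~\ref{thm:ford}, the closed theorems form such a theory. Appendix~\ref{app:frames} has the details.
\end{proof}

At the least world, then, Ford's proof-search clause for the quantifier agrees with the ordinary Kripke clause (W5).

\subsection{Entailment Is Verified Reduction}

The frame conditions stay close to the rules, so Theorem~\ref{thm:frames} does not measure the strength of RGA. The next theorem does.

\begin{thm}[the entailment--reduction coincidence]\label{thm:main}
Let $\psi(\vec p)$ and $\varphi(\vec p)$ be prenex arithmetical formulas.
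\begin{enumerate}
\item If $\vec p\N,\psi\vdash\varphi$, then $\psi\red\varphi$.
\item If $\psi$ is $\Sigma_4$ and $\psi\red\varphi$, then $\vec p\N,\psi\vdash\varphi$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof sketch]
A derivation in part~1 may pass through arbitrary untyped terms, including recursions through the quantifier. We interpret each term by a computable, infinitely branching evaluation tree with ordinal labels. Being such a tree is a $\Pi_2$ property whatever the term, so $\IS$ validates the induction rule. For a fixed derivation the labels stay below some $\omega^{\omega^K}$, so $\IS$ also proves that values are unique (Appendix~\ref{app:extract}).

For part~2, RGA has no function $f$ to give to the reduction, only finite approximations to one. A forcing argument shows that any $\Sigma_1$ property of $f$ provable in $\IS(f)$ can be reached, inside RGA, by extending an approximation. This supplies the witnesses of $\varphi$ one at a time (Appendix~\ref{app:complete}).
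\end{proof}

\section{Expressive Power}\label{sec:power}

\subsection{Grounded Truth in Classical Terms}

\begin{cor}\label{cor:truth}\leavevmode
\begin{enumerate}
\item A prenex sentence $\varphi$ is grounded-true iff, for some $e$, $\IS$ proves that $\{e\}$ is total and wins $\varphi$.
\item For $\Pi_2$ formulas $\psi(\vec p)$ and $\varphi(\vec p)$, we have $\vec p\N,\psi\vdash\varphi$ iff $\IS$ proves $\psi\to\varphi$. In particular, a $\Pi_2$ sentence is grounded-true iff $\IS$ proves it.
\end{enumerate}
\end{cor}

\begin{proof}
For part~1, combine Theorems~\ref{thm:ford} and~\ref{thm:main} with the hypothesis $0=0$. The oracle can be replaced by the zero function. For part~2, $\IS$ proves that a true $\Pi_2$ formula is won by searching for least witnesses, and $\Sigma_2$ induction holds relative to any total computable function. Hence $\psi\red\varphi$ iff $\IS$ proves $\psi\to\varphi$.
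\end{proof}

For example, the consistency of $\mathrm I\Sigma_1$ is grounded-true, since $\IS$ proves it \cite[Ch.~I]{hp}. The consistency of $\IS$ is neither grounded-true nor grounded-false.

\subsection{Exactly the Multiply Recursive Functions}

Say that RGA \emph{proves $F:\mathbb N\to\mathbb N$ total} if some closed term $t$ satisfies $\vdash\forall x\,(t\,x\N)$ and $\vdash t\,\bar n=\overline{F(n)}$ for all $n$. The term $t$ need not be arithmetical or typable.

\begin{thm}\label{thm:total}
RGA proves $F$ total iff $F$ is provably recursive in $\IS$. The same holds if the conversion rules are extended to the step
$\cR\,g\,h\,(Sm)\,\vec s\hs h\,m\,(\cR\,g\,h\,m)\,\vec s$ under the extra premise $m\N$.
\end{thm}

\begin{proof}
From a derivation of $\forall x\,(t\,x\N)$, in either system, Proposition~\ref{prop:extract} yields an evaluation tree that $\IS$ proves correct. Reading off the value of $t\,\bar n$ in its $n$th subtree defines a provably recursive function. The derivation of $t\,\bar n=\overline{F(n)}$ yields a second tree for $t\,\bar n$, so this function is $F$ by Lemma~\ref{lem:conflict}.

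Conversely, let $F(x)=\pi(\mu y.\,\chi(x,y)=0)$, where $\pi,\chi$ are primitive recursive and $\IS$ proves $\forall x\exists y\,\chi(x,y)=0$. RGA proves this sentence by Corollary~\ref{cor:truth}, and Lemma~\ref{lem:search} provides $t$.
\end{proof}

The provably recursive functions of $\IS$ are the multiply recursive functions, those at levels below $\omega^\omega$ of the fast-growing hierarchy \cite{parsons,fw}. System~T defines every provably recursive function of Peano arithmetic \cite{godel}. One of these is $F_{\omega^\omega}$, which eventually dominates every multiply recursive function. This answers Ford's question.

\begin{cor}
Some System~T function of type $\iota\to\iota$ is not provably total in RGA, even with the recursor unfolding at function type of Theorem~\ref{thm:total}.
\end{cor}

\section{Limits: Nonstandard Worlds and $\Pi_4$ Hypotheses}\label{sec:limits}

Theorem~\ref{thm:frames} needs nonstandard numbers. Let $\exists x\,\theta$ say that $\IS$ is inconsistent. By Corollary~\ref{cor:truth} and G\"odel's second theorem, $\exists x\,\theta\nvdash0=\bar1$, so $\exists x\,\theta$ is true at some world. Every $\theta(\bar n)$ is refutable, so the witness there is not the value of a numeral.

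The restriction in Theorem~\ref{thm:main} is also necessary.

\begin{thm}\label{thm:sharp}
There are a $\Pi_4$ sentence $\psi$ and a $\Sigma_1$ sentence $\varphi$ with $\psi\red\varphi$ and $\psi\nvdash\varphi$.
\end{thm}

\begin{proof}[Proof sketch]
A witness for the first existential quantifier of a $\Pi_4$ hypothesis comes with a procedure for the remaining $\forall\exists$ part. A reduction can consult all the procedures it has obtained. A universal statement of RGA takes only a number as argument, so its proof cannot consult procedures that its caller obtained later. This confines certain searches to ranks below $\omega^\omega$, while $\IS(f)$ verifies a search of rank $\omega^\omega$. A self-referential machine turns the difference into a pair of sentences (Appendix~\ref{app:sharp}).
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Constructive Negation and Partial Truth}

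The closest work is Ford's \cite{ford}, which supplies the system and Theorem~\ref{thm:ford}. The first step of Lemma~\ref{lem:pra} adapts his totality proof for primitive recursive functions. Grounded frames follow the Kripke semantics for Nelson's strong negation \cite{nelson,thomason}, here with growing domains, untyped partial terms and no intuitionistic conditional. Theorem~\ref{thm:frames} uses the standard Henkin method. The partial truth theory PKF also works in a partial logic, but it contains Peano arithmetic \cite{hh}. By Corollary~\ref{cor:truth}, RGA is much weaker.

\subsection{Fragments of Heyting Arithmetic}

Wehmeier, sharpening a theorem of Visser, showed that intuitionistic prenex induction is $\Pi_2$-conservative over intuitionistic $\Pi_2$ induction \cite{wehmeier}. Burr related such fragments to the classical ones \cite{burr}. These results suggest $\IS$ as the level of an arithmetic without a proper conditional, but they do not cover recursion through the quantifier. Buchholz and Arai showed that intuitionistic positive fixed points add no strength to full Heyting arithmetic \cite{buchholz,arai}; see also \cite{gol}. Appendix~\ref{app:extract} must treat both phenomena within $\IS$, and must also prove that the fixed points are single-valued. Its trees are recursive $\omega$-derivations in the tradition of Sch\"utte, used as Kleene realizers.

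\subsection{Uniformity and Choice}

Links between constructive provability and classically verified uniform algorithms were developed by Hirst and Mummert \cite{hm}, Fujiwara \cite{fujiwara} and Kuyper \cite{kuyper}, for systems with function variables and intuitionistic implication. Appendix~\ref{app:complete} combines two known devices. One is forcing with finite choice functions, as in Beeson's proof of Goodman's theorem \cite{beeson}. The other is Friedman's translation with a growing side formula, as used by Coquand and Hofmann \cite{ch}. Kohlenbach showed that Goodman's theorem can fail under restricted induction \cite{kohlenbach}, and Theorem~\ref{thm:sharp} is a failure of a similar kind. Its proof uses self-reference in the manner of Solovay \cite{solovay}, a variant of $\alpha$-large sets \cite{ks}, and ordinal bookkeeping like that of asymmetric interpretations \cite{cantini}.

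\section{Conclusion}

RGA is strongly complete for grounded frames. For arithmetical conclusions and $\Sigma_4$ hypotheses, it is also complete for reductions verified in $\IS(f)$. Two questions remain. One is to find a computational semantics that is exact for all arithmetical hypotheses. The other is whether Theorem~\ref{thm:sharp} holds with a true hypothesis, since the one constructed here is false.

\appendix
\section*{Appendix Roadmap}

Appendix~\ref{app:frames} proves Theorem~\ref{thm:frames} and is independent of the rest. Appendix~\ref{app:arith} develops arithmetic inside RGA. Appendices~\ref{app:extract} and~\ref{app:complete} prove the two parts of Theorem~\ref{thm:main}. Appendix~\ref{app:sharp} reuses the routines of Appendix~\ref{app:extract} to prove Theorem~\ref{thm:sharp}.

\section{Strong Completeness in Detail}\label{app:frames}

\paragraph{Soundness.}
We use induction on derivations, for all worlds and substitutions at once. The substitution rule is handled by composing substitutions, and the other structural rules are immediate. The rules for truth values, connectives, equality and numbers are read off (W1)--(W3). In particular, explosion is sound because $S0\ne0$. Head steps survive substitution, so (W4) gives conversion and unfolding. The rules for $\neg\cA$ follow from the last clause of (W2), and $\cA$-elimination is (W5) with $w'=w$.

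For $\cA$-introduction and induction, let $w'\ge w$ and let $a$ be defined at $w'$. The context is still true at $w'$, so the induction hypothesis applies there with the fresh variable sent to $a$. This gives the condition in (W5) or (W6).

\paragraph{The canonical frame.}
For an infinite set $X$, let $X\vdash c$ mean that a finite subset derives $c$. A \emph{prime theory} is a pair $(V,T)$, where $V$ omits infinitely many variables and $T$ is a set of terms over $V$, such that:
\begin{itemize}
\item $T$ contains its consequences over $V$, and contains no pair $a,\neg a$;
\item if $a\lor b\in T$, then $a\in T$ or $b\in T$;
\item if $\neg(\cA u)\in T$, then $a\N$ and $\neg(u\,a)$ lie in $T$ for some $a$.
\end{itemize}

\begin{lem}\label{lem:lind}
Let $X$ and $c$ be over a set $V$ that omits infinitely many variables. If $X\nvdash c$, then some prime theory $(V',T)$ has $V\subseteq V'$, $X\subseteq T$ and $c\notin T$.
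\end{lem}

\begin{proof}
Let $V'$ add infinitely many variables to $V$ while still omitting infinitely many. List the terms over $V'$, each infinitely often, and enlarge $X$ in stages. If the current term is a derivable disjunction, add a disjunct that keeps $c$ underivable. One exists by disjunction elimination. If the current term is a derivable $\neg(\cA u)$, add $x\N$ and $\neg(u\,x)$ for a fresh $x\in V'\setminus V$. This keeps $c$ underivable by $\neg\cA$-elimination. Let $T$ consist of the consequences over $V'$ of the union. It contains no pair $a,\neg a$ because $c\notin T$.
\end{proof}

Order the prime theories by inclusion in both components. The numbers of $(V,T)$ are the terms $a$ with $(a\N)\in T$, where $a$ and $b$ are identified when $(a=b)\in T$. Such a term has its class as its value, and other terms are undefined. The number rules make $S$ well defined, injective and nonzero, and they give (W1).

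By the truth-value rules, $a$ is true iff $a\in T$, and false iff $\neg a\in T$. Condition (W2) now follows from the rules and primeness. For instance, if $(a\ne b)\in T$, then the last equality rule makes both sides defined, and their values differ by consistency. Conversely, if both sides are defined, primeness puts $a=b$ or $a\ne b$ in $T$. Condition (W3) is substitutivity applied to one side of $p[a]=p[a]$. Condition (W4) restates conversion and unfolding.

One direction of (W5) is $\cA$-elimination. For the other, suppose $\cA u\notin T$ and take $x\notin V$. Then $T,x\N\nvdash u\,x$, so Lemma~\ref{lem:lind} gives a later world where $x$ is defined and $u\,x$ is not true. In the same way, the step hypothesis of (W6) implies $T,x\N,p[x]\vdash p[Sx]$, and the induction rule gives (W6).

So the prime theories form a grounded frame. By Lemma~\ref{lem:lind}, it refutes every underivable judgment. By Theorem~\ref{thm:ford}, the closed theorems form a prime theory with $V=\emptyset$. It lies below all the others, its numbers are the classes of the numerals, and a closed term has the value of $\bar n$ there iff it evaluates to $n$. This proves Theorem~\ref{thm:frames}.\qed

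\section{Internal Arithmetic in Detail}\label{app:arith}

Call $a$ \emph{decided} in a context if $a\lor\neg a$ is derivable there.

\begin{lem}\label{lem:nd}
RGA has the natural deduction rules for $\land,\lor,\forall,\exists$, with eigenvariables assumed to be numbers and instantiating terms proved to be numbers. It has modus ponens, and it has conditional proof for decided antecedents.
\end{lem}

\begin{proof}
The propositional claims follow by unfolding the abbreviations and arguing by cases. The rules for $\forall$ are those for $\cA$ with one conversion. The rules for $\exists$ are those for $\neg\cA$ with double negation and conversion under $\neg$. The latter also works backward: if $c\hs c'$, then $\neg c'$ gives in turn $c'=0$, $c=c'$, $c=0$ and $\neg c$.
\end{proof}

\begin{lem}\label{lem:pra}
Under $\vec x\N$, every PRA term in $\vec x$ is provably a number, every quantifier-free formula in $\vec x$ is decided, and every quantifier-free theorem of PRA in $\vec x$ is derivable.
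\end{lem}

\begin{proof}
We first derive $F\vec x\N$ and the defining equations of $F$, by induction on the symbol $F$. Initial functions and compositions need only conversion, substitution and cut. For a recursion, put $r(y)=\cR\,(G\vec x)\,(\lambda k\,r.H\vec x\,k\,r)\,y$. Conversion gives $r(0)=G\vec x$. Under $y\N$ and $r(y)\N$, the term $H\vec x\,y\,r(y)$ is a number, so two conversions and unfolding give $r(Sy)=H\vec x\,y\,r(y)$. The induction rule gives $r(y)\N$, and conversion gives $F\vec x\,y=r(y)$.

Thus all PRA terms are numbers and all equations are decided. Case analysis on equations shows that quantifier-free formulas are decided and that tautologies are derivable. The equality and successor axioms follow from the corresponding rules by conditional proof. The rules of quantifier-free PRA are modus ponens, substitution and induction, and each is available in RGA. Variables that disappear from a formula are removed from the context by substituting $0$.
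\end{proof}

These two lemmas are used below without comment.

\begin{lem}\label{lem:prenex}
Under $\vec p\N$, each arithmetical formula in $\vec p$ is interderivable with a prenex formula.
\end{lem}

\begin{proof}
The rules for $\neg\neg$, $\neg\lor$ and $\neg\cA$ push negations inward. Quantifiers move out of conjunctions as usual. They also move out of $\theta\lor\varphi$ when $\theta$ is quantifier-free, by cases on $\theta$. Any other disjunction $\varphi_0\lor\varphi_1$ is first replaced by $\exists i\,((i\ne0\lor\varphi_0)\land(i=0\lor\varphi_1))$.
\end{proof}

\begin{lem}\label{lem:search}
If $\chi,\pi$ are primitive recursive and $\vdash\forall x\exists y\,\chi(x,y)=0$, then RGA proves the function $x\mapsto\pi(\mu y.\,\chi(x,y)=0)$ total.
\end{lem}

\begin{proof}
We may assume that PRA proves $\chi\le1$. Let $W=\lambda g\,x\,y.\,\cR\,y\,(\lambda k\,r.\,g\,g\,x\,(Sy))\,(\chi\,x\,y)$ and $G=WW$. Then $G\,x\,y$ head-reduces to $\cR\,y\,(\lambda k\,r.\,G\,x\,(Sy))\,(\chi\,x\,y)$. Under $x\N$ and $y\N$, conversion and substitutivity give
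\[
\chi(x,y)=0\vdash G\,x\,y=y,\qquad
\chi(x,y)=\bar1,\ G\,x\,(Sy)\N\vdash G\,x\,y=G\,x\,(Sy).
\]
Assume $\chi(x,y)=0$. Induction on $d$ gives $G\,x\,(y\mathbin{\dot-}d)\N$, and hence $G\,x\,0\N$. So $\lambda x.\,\pi\,(G\,x\,0)$ is provably total. The displayed equations give its values at numerals.
\end{proof}

\section{Soundness for Reductions in Detail}\label{app:extract}

Fix a standard number $K\ge2$ and reason in $\IS(f)$. Programs may use the oracle $f$. Ordinals are written in Cantor normal form, and $\xi$ ranges over $1\le\xi<\omega^K$. The first lemma is Gentzen's argument \cite{gentzen}, included to display the induction it needs.

\begin{lem}\label{lem:wo}
There is no infinite computable descending sequence below $\omega^{\omega^K}$.
\end{lem}

\begin{proof}
Suppose $d$ is one. Let $J(\eta)$ be the $\Pi_2$ statement that, for every $\gamma$, if $d$ falls below $\gamma+\omega^\eta$ then it falls below $\gamma$. Since $d$ descends, $J(0)$ holds. Let $\eta>0$ and assume $J$ below $\eta$. A value below $\gamma+\omega^\eta$ is below $\gamma+\omega^\zeta n$ for some $\zeta<\eta$ and some $n$. Applying $J(\zeta)$ $n$ times, by $\Sigma_1$ induction, gives $J(\eta)$. If $J$ failed below $\omega^K$, then minimizing the $K$ coefficients in turn would give a least failure. So $J$ holds throughout $\omega^K$, which is absurd for $\gamma=0$ and $d(0)<\omega^\eta$.
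\end{proof}

\subsection{Evaluation Trees}

A pair $(t,n)$, with $t$ closed, asserts that $t$ has value $n$. Pairs are justified by the following clauses.
\[
\begin{array}{l@{\qquad}l}
\text{conclusion}&\text{premises}\\\hline
(0,0)&\text{none}\\
(Sa,n+1)&(a,n)\\
(a=b,i)&(a,m),\ (b,n),\text{ where $i=1$ if $m=n$, and $i=0$ otherwise}\\
(\neg a,1-i)&(a,i),\text{ where }i\le1\\
(a\lor b,1)&\text{one of }(a,1),\ (b,1)\\
(a\lor b,0)&(a,0),\ (b,0)\\
((\lambda x.b)\,a\,\vec s,n)&(b[a/x]\,\vec s,n)\\
(\cR\,g\,h\,m\,\vec s,n)&(m,0),\ (g\,\vec s,n)\\
(\cR\,g\,h\,m\,\vec s,n)&(m,k+1),\ (h\,\bar k\,(\cR\,g\,h\,\bar k)\,\vec s,n)\\
(\cA u,0)&(u\,\bar k,0)\text{ for one }k\\
(\cA u,1)&(u\,\bar k,1)\text{ for every }k
\end{array}
\]
A \emph{code} is a finite tree whose nodes carry a pair and an ordinal. Each node with a pair $(\cA u,1)$ is a \emph{universal leaf}, and it also carries a program. A \emph{call} to that program on $k$ is meant to return a code for the $k$th premise.

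A code is \emph{good} if, when it is unfolded by such calls, every call halts, every node follows from its children by a clause, and ordinals decrease from parent to child. A \emph{$\xi$-tree} is a good code with root ordinal below $\omega^\xi$. A \emph{tree} is a $\xi$-tree for some $\xi$.

Being a $\xi$-tree is a $\Pi_2$ property. It says that for each finite path there is a finite computation which follows the path as far as it exists and confirms the local conditions. Since $\omega^\xi$ is a limit, adding finitely many finitary inferences to $\xi$-trees gives a $\xi$-tree. The numeral $\bar k$ has an evident finite tree with value $k$, and no tree with another value.

Say that trees for $(t,m)$ and $(t\,\vec s,n)$ \emph{conflict} if $\vec s$ is nonempty or $m\ne n$.

\begin{lem}\label{lem:conflict}
No two trees conflict.
\end{lem}

\begin{proof}
From a conflict we compute a conflict between immediate subtrees. If $t$ has head $\lambda$, both roots use the $\beta$ clause, and their subtrees conflict. If $t$ has head $\cR$, both roots use a recursor clause. Either the subtrees for the recursion argument conflict, or the same branch is selected and the subtrees for that branch conflict.

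Otherwise $t$ is $0$, $Sa$, $a=b$, $\neg a$, $a\lor b$ or $\cA u$. No clause applies to such a term followed by further arguments, so $\vec s$ is empty and $m\ne n$. This excludes $0$. For $S$, $=$ and $\neg$, some corresponding subtrees have different values. For $\lor$ and $\cA$, one root has a single premise, and the other has a premise with the same term and the opposite value.

By $\Sigma_1$ induction this step can be iterated any number of times. The ordinals met in the first tree contradict Lemma~\ref{lem:wo}.
\end{proof}

We program the routines below to carry out this descent if they ever meet a conflict. The convention has no effect here, but Appendix~\ref{app:sharp} uses it.

\begin{lem}[replacement]\label{lem:replace}
Let $p$ have no free variable except $v$. From $\xi$-trees $T_a$, $T_b$, $T$ for $(a,n)$, $(b,n)$, $(p[a],r)$, one can compute a $\xi$-tree for $(p[b],r)$.
\end{lem}

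\begin{proof}
Let $\gamma$ be the successor of the root ordinal of $T_b$. We define $\mathrm{Rep}(q,T')$ for a subtree $T'$ of $T$ with root pair $(q[a],m)$ and root ordinal $\beta$.

Suppose $q=v\,\vec s$. Then $T_a$ and $T'$ do not conflict, so $\vec s$ is empty and $m=n$. Return $T_b$.

Otherwise $q$ has the same head constructor and the same number of arguments as $q[a]$. Apply the root clause of $T'$ formally to $q$, with the same numbers. This gives terms $q_i$ such that the $q_i[a]$ are the root terms of the immediate subtrees $T'_i$. In the $\beta$ case this holds because substituting a closed term commutes with a $\beta$ step. For the same reason, the $q_i[b]$ are premise terms for $q[b]$. Return a root with pair $(q[b],m)$ and ordinal $\gamma+\beta$, whose subtrees are the $\mathrm{Rep}(q_i,T'_i)$. At a universal leaf the recursion is postponed: the new program, a \emph{wrapper}, calls the old one and applies $\mathrm{Rep}$ to the result.

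By $\Sigma_1$ induction on length, each path in $\mathrm{Rep}(p,T)$ follows a path in $T$ and then possibly a path in $T_b$. So all calls halt and all inferences are correct. The ordinals decrease, and they are below $\omega^\xi$ because $\omega^\xi$ is closed under addition.
\end{proof}

\subsection{The Main Induction}

View derivations as finite trees. For a derivation $D$ of height $d$, put $\delta(D)=\omega^{2d}$.

\begin{prop}\label{prop:extract}
To each derivation $D$ of $\Gamma\vdash c$ one can effectively assign a routine with the following property. Given $\xi$, a substitution $\sigma$ of closed terms, and $\xi$-trees for $(\sigma a,1)$ for all $a\in\Gamma$, it returns a $(\xi+\delta(D))$-tree for $(\sigma c,1)$. For each fixed $K$ with $\delta(D)<\omega^K$, $\IS(f)$ proves this. The same holds with the extended conversion rules of Theorem~\ref{thm:total}.
\end{prop}

\begin{proof}
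We use external induction on $D$. Substitutions are finite tables, with default value $0$. For $d>0$, put $\varepsilon=\omega^{2d-2}$. The routine \emph{invokes} the routines of the premises finitely often, one after another, and raises $\xi$ by $\varepsilon$ after each invocation. The bound follows because $\varepsilon m+1\le\delta(D)$ for every $m$. We suppress $\sigma$.

\emph{Structural rules.} Hypothesis returns an input and weakening ignores one. Cut passes the first result to the second routine. Substitution composes with $\sigma$.

\emph{Case rules.} For disjunction elimination, the tree for the major premise contains a tree for one disjunct. Invoke the matching minor premise with it. For $\neg\cA$-elimination, the major premise yields $k$ and a tree for $(u\,\bar k,0)$. Invoke the minor premise with $x\mapsto\bar k$.

\emph{Vacuous rules.} The premises of explosion would yield a conflict. The premise $\bot\N$ would yield a tree for $\bot$, which has no clause. So neither case occurs.

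\emph{Substitutivity.} A tree for $(a=b,1)$ has subtrees for $a$ and $b$ with the same value. Apply Lemma~\ref{lem:replace}.

\emph{The other rules for truth values, connectives, equality and numbers.} Each takes subtrees at a fixed depth and adds a fixed number of finitary inferences. For example, a tree for $(Sa\ne Sb,1)$ contains trees for $(a,m)$ and $(b,n)$ with $m\ne n$, and two inferences give $(a\ne b,1)$.

\emph{Conversion.} Let $c\hs c'$. One $\beta$ or recursor inference turns a tree for $(c',n)$ into a tree for $(c,n)$. Conversely, a tree for $(c,n)$ has an immediate subtree for $(c',n)$. These two facts give all four rules.

\emph{Unfolding and extended conversion.} The premise $m\N$ gives a tree for some $(m,k)$, and any tree for $Sm$ then has value $k+1$. So trees for $\cR\,g\,h\,(Sm)\,\vec s$ and for $h\,\bar k\,(\cR\,g\,h\,\bar k)\,\vec s$ convert into each other with the same value. Lemma~\ref{lem:replace} exchanges $\bar k$ and $m$.

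\emph{$\cA$-introduction.} Return a universal leaf with ordinal $\omega^{\xi+\varepsilon}$. Its program, a \emph{closure}, stores the current inputs. When called on $k$, it invokes the premise with $x\mapsto\bar k$.

\emph{$\cA$-elimination.} The premises give a universal leaf and a tree for some $(a,k)$. Call the program of the leaf on $k$, and replace $\bar k$ by $a$.

\emph{$\neg\cA$-introduction.} The premises give trees for $(u\,a,0)$ and some $(a,k)$. Replace $a$ by $\bar k$ and add two inferences.

\emph{Induction.} First obtain a tree for some $(a,n)$. Then invoke the base premise. Then invoke the step premise with $x\mapsto\bar k$ for $k=0,\dots,n-1$, each time supplying the previous result. Consider the statement that the first $k$ steps halt with a $(\xi+\varepsilon(k+2))$-tree for $(p[\bar k],1)$. It is $\Pi_2$, so it holds for all $k\le n$ by induction. Finally, replace $\bar n$ by $a$.
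\end{proof}

\subsection{Trees and Strategies}

\begin{lem}\label{lem:qf}
For each quantifier-free $\theta(\vec x)$, provably in $\IS$, one can compute from $\vec n$ a finite $1$-tree that gives the instance of $\theta$ at the numerals for $\vec n$ its ordinary truth value.
\end{lem}

\begin{proof}
We first obtain trees for $(F\,\bar n_1\cdots\bar n_j,F(\vec n))$, by external induction on $F$. Initial functions are immediate. For a composition, start from the tree for the outer function at the intermediate values. Replace those numerals by the inner applications, and add $\beta$ inferences. For a recursion, let $r(y)$ be as in Lemma~\ref{lem:pra}, with numerals for $\vec x$, and use induction on $k$. The tree for $G\vec x$ gives one for $r(0)$. Given a tree for $(r(\bar k),m)$, take the tree for $H\vec x\,\bar k\,\bar m$, replace the last argument by $r(\bar k)$, and apply the recursor clause. Replacement extends the result to all PRA terms, and the clauses for $=$, $\neg$ and $\lor$ extend it to $\theta$.
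\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Fix a derivation and a large enough $K$. Suppose $f$ wins $\psi(\vec p)$, and substitute numerals for $\vec p$. Build a code for $(\psi,1)$ along the prefix. A universal quantifier becomes a universal leaf whose program continues with the given number. An existential quantifier takes the witness that $f$ prescribes. The matrix is then true, and Lemma~\ref{lem:qf} supplies its tree. Ordinals of the form $\omega+j$ suffice along the prefix, so this is a $2$-tree.

Proposition~\ref{prop:extract} turns it into a tree for $(\varphi,1)$. On input $\langle x_1,\dots,x_{j-1}\rangle$, with $j$ existential, the reduction descends this tree using the universal entries of the input. It outputs the witness found at position $j$. On other inputs it outputs $0$. This function is total. Any $\vec x$ that obeys it leads to a tree giving the matrix the value $1$, so the matrix is true by Lemmas~\ref{lem:qf} and~\ref{lem:conflict}.
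\end{proof}

\section{Completeness for Reductions in Detail}\label{app:complete}

\subsection{Finite Approximations}

Fix any term $Q(x,y)$ and let $H$ be $\forall x\exists y\,Q(x,y)$. Define
\[
E(s,t)\;:=\;s\sqsubseteq t\land\forall i\,\bigl(|s|\le i<|t|\to Q(i,t_i)\bigr),
\qquad
\Diamond_sP\;:=\;\exists t\,\bigl(E(s,t)\land P(t)\bigr).
\]
The formula $E$ constrains only the new entries of $t$. This will let us quantify over all starting sequences without placing $Q$ in an antecedent.

On numbers, RGA derives reflexivity and transitivity of $E$ as entailments, by decided case distinctions and substitutivity. Under $H$, every sequence has an $E$-extension by one entry. So the induction rule gives
\begin{equation}\label{eq:long}
H,\ s\N,\ a\N\vdash\Diamond_s(|t|\ge a).
\end{equation}

Call a quantifier-free formula $P(t)$, possibly with parameters, \emph{monotone} if PRA proves that $P(t)$ and $t\sqsubseteq t'$ imply $P(t')$. We use Kleene's normal form as follows. Let $M$ be a model of PRA, and let $f:M\to M$ have every $f\res\ell$ coded in $M$. Then each $\Sigma_1$ formula in $f$ is equivalent in $(M,f)$ to $\exists\ell\,P(f\res\ell)$ for a monotone $P$. This needs no induction involving $f$. By external induction on terms and bounded formulas, their values at arguments below any bound are computed primitive recursively from one initial segment of $f$.

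\begin{prop}\label{prop:bar}
Let $B(t,\vec p)$ be monotone in $t$. If $\IS(f)$ proves $\exists\ell\,B(f\res\ell,\vec p)$, then $H,\ \vec p\N,\ s\N\vdash\Diamond_sB$.
\end{prop}

\begin{proof}
Suppose the judgment is underivable. We build a model of $\IS(f)$ in which $B$ holds of no $f\res\ell$.

A variable $x$ is \emph{typed} in a context that contains $x\N$. A \emph{condition} is a triple $(\Delta,s,U)$ such that $\Delta$ is a finite context containing $H$, $s$ is a typed variable, $U(t)$ is monotone with typed parameters, and
\[
\Delta\nvdash\Diamond_sU .
\]
A condition $(\Delta',s',U')$ \emph{extends} it if $\Delta'\supseteq\Delta$, $\Delta'\vdash s\sqsubseteq s'$, and $U'$ is $U$ with zero or more disjuncts added. Our supposition gives a first condition, with $U=B$. Below, all PRA terms and quantifier-free formulas have typed parameters, and every $P$ is monotone. There are four ways to extend a condition.

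\emph{Deciding $\theta$.} For quantifier-free $\theta$, one of $\theta$ and $\neg\theta$ can be added to $\Delta$, by disjunction elimination.

\emph{Meeting $P(t)$.} Suppose $\Delta\vdash\Diamond_s(U\lor P)$, and let $r$ be fresh. Then
\[
(\Delta\cup\{r\N,\ E(s,r),\ P(r)\},\ r,\ U)
\]
is a condition. Otherwise its context would derive $\Diamond_rU$, and so $\Diamond_sU$ by transitivity. The same context with $U(r)$ in place of $P(r)$ also derives $\Diamond_sU$. Eliminating $\exists$ and $\lor$ would give $\Delta\vdash\Diamond_sU$.

\emph{Defeating $P(x,t)$.} With the current $s$ and $U$, put
\[
\Box P\;:=\;\forall x\,\forall r\,\bigl(s\sqsubseteq r\to\Diamond_r(U\lor P(x,\cdot))\bigr).
\]
Suppose $\Delta'\supseteq\Delta$ is finite and $\Delta'\nvdash\Box P$. For fresh $x$ and $r$,
\[
(\Delta'\cup\{x\N,\ r\N,\ s\sqsubseteq r\},\ r,\ U\lor P(x,\cdot))
\]
is a condition, because $s\sqsubseteq r$ is decided and could otherwise be discharged. If instead the context derives $\Box P$, say that $P$ is \emph{secured}. In that case every later condition $(\Delta'',s'',U'')$ derives $\Diamond_{s''}(U''\lor P(a,\cdot))$ for every PRA term $a$. So $P(a,\cdot)$ can be met at any later stage.

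\emph{Induction for $P(n,x,t)$ up to $a$.} Write $P_n$ for $P(n,\cdot,\cdot)$. If $\Delta\vdash\Box P_a$, then $P_a$ is secured. If not, and $\Delta\nvdash\Box P_0$, defeat $P_0$. In the remaining case the induction rule of RGA shows that $\Delta,\,n\N,\,\Box P_n\nvdash\Box P_{Sn}$ for fresh $n$. Defeat $P_{Sn}$ using this larger context, which also secures $P_n$.

By dovetailing, form a sequence of conditions $(\Delta_i,s^i,U_i)$, each extending the last, that carries out the following countably many tasks over all variables that ever become typed:
\begin{itemize}
\item decide every quantifier-free formula;
\item meet $|t|\ge a$ for every $a$, which is possible by \eqref{eq:long};
\item perform the induction step for every $P$ and $a$;
\item meet $P(a,\cdot)$ for every $a$ and every $P$ secured by an induction step.
\end{itemize}
The union of the $\Delta_i$ is consistent, since no $\Delta_i$ derives everything. Let $M$ consist of the PRA terms in the typed variables, modulo equality derivable from that union. A quantifier-free formula holds in $M$ iff the union derives it. So $M$ is a model of PRA, by Lemma~\ref{lem:pra}. In $M$, the $s^i$ form a $\sqsubseteq$-chain with unbounded lengths. Their union is a function $f$ with all initial segments coded.

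No $U_i$ holds of any $f\res\ell$. Otherwise monotonicity would give $\Delta_k\vdash U_k(s^k)$ for large $k$, and reflexivity of $E$ would give $\Delta_k\vdash\Diamond_{s^k}U_k$. In particular, $B$ holds of no $f\res\ell$. It also follows that $\forall x\exists\ell\,P(x,f\res\ell)$ is false in $(M,f)$ if $P$ was defeated. By the last task, it is true if $P$ was secured in an induction step.

Now take any $\Pi_2$ formula, in the normal form $\chi(n)=\forall x\exists\ell\,P(n,x,f\res\ell)$, and any $a\in M$. The induction step for $P$ and $a$ ensured one of three things: $\chi(a)$ holds, or $\chi(0)$ fails, or $\chi(n)\land\neg\chi(Sn)$ holds for some $n$. So $(M,f)$ satisfies $\Pi_2$ induction and is a model of $\IS(f)$. This contradicts the assumption on $B$.
\end{proof}

\subsection{Playing the Strategy Inside RGA}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
We suppress $\vec p$. Dummy quantifiers affect neither $\vdash$ nor $\red$, so let $\psi$ be $\exists u\forall x\exists y\forall z\,\theta(u,x,y,z)$. Take $Q(x,y)$ to be $\forall z\,\theta(u,x,y,z)$. By $\exists$-elimination, it suffices to derive $\varphi$ from $u\N$ and $H$.

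The strategy that first plays $u$, and then answers $x$ by $f(x)$, is given by a term of $\IS(f)$. Substitute it for the oracle of the verified reduction. We get a machine $e$ for which $\IS(f)$ proves:
\begin{equation}\label{eq:ver}
\text{if }\forall x\forall z\,\theta(u,x,f(x),z),\text{ then }q\mapsto\{e\}^f(u,q)\text{ is total and wins }\varphi .
\end{equation}
Let $\mathrm{Halt}(t,q)$ say that $e$ halts on $(u,q)$ within $|t|$ steps, using only the oracle values listed in $t$. Let $\mathrm{out}(t,q)$ be its output. PRA proves that halting and the output are preserved when $t$ is extended. Let $\mathrm{Err}(t)$ say that $\theta(u,x,t_x,z)$ fails for some $x,z<|t|$. Such $x$ and $z$ are found primitive recursively, so in RGA the hypotheses $E(\langle\rangle,t)$ and $\mathrm{Err}(t)$ are contradictory.

Let $\varphi$ have bound variables $x_1,\dots,x_r$, with existential positions $J$. Let $\varphi_j$ be $\varphi$ without its first $j$ quantifiers, and put $q_j=\langle x_1,\dots,x_{j-1}\rangle$. By \eqref{eq:ver}, Proposition~\ref{prop:bar} applies to both of the monotone formulas
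\begin{align*}
B_1(t)&:=\mathrm{Err}(t)\lor\mathrm{Halt}(t,q),\\
B_2(t)&:=\mathrm{Err}(t)\lor\varphi_r\lor\bigvee_{j\in J}\bigl(\mathrm{Halt}(t,q_j)\land\mathrm{out}(t,q_j)\ne x_j\bigr).
\end{align*}
Define
\[
C_j(s):=E(\langle\rangle,s)\land\bigwedge_{i\in J,\ i\le j}\bigl(\mathrm{Halt}(s,q_i)\land\mathrm{out}(s,q_i)=x_i\bigr).
\]
Then $C_j(s)$ and $E(s,t)$ entail $C_j(t)$. We show $H,C_j(s)\vdash\varphi_j$, with $u,s,x_1,\dots,x_j$ typed, by downward induction on $j$.

For $j=r$, obtain $t$ with $E(s,t)$ and $B_2(t)$. Then $C_r(t)$ contradicts every disjunct of $B_2(t)$ except $\varphi_r$.

Now assume the claim for $j\ge1$. If $j\notin J$, then $C_j$ is $C_{j-1}$, which does not contain $x_j$, and $\forall$-introduction gives the claim for $j-1$. If $j\in J$, assume $C_{j-1}(s)$ and apply the proposition to $B_1$ at $q_j$. This gives $t$ with $C_{j-1}(t)$ and $\mathrm{Halt}(t,q_j)$. So $C_j(t)$ holds with $\mathrm{out}(t,q_j)$ for $x_j$. The claim for $j$ gives the corresponding instance of $\varphi_j$, and $\exists$-introduction gives $\varphi_{j-1}$.

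Finally, $C_0(\langle\rangle)$ is derivable, so $u\N,H\vdash\varphi$.
\end{proof}

\section{The $\Pi_4$ Counterexample in Detail}\label{app:sharp}

\subsection{The Sentences}

Consider a machine $\mathcal M$, without input, that can read its step counter and can emit the signals ``new'' and ``use $y$''. Call $y$ a \emph{name}, written $\mathrm{New}(y)$, if $\mathcal M$ signals ``new'' at step $y$. Let $\mathrm{Use}(y,w)$ say that $\mathcal M$ signals ``use $y$'' at step $w$. Both predicates are primitive recursive. Put
\[
\psi:=\forall x\exists y\forall z\exists w\,\bigl(x<y\land\mathrm{New}(y)\land z<w\land\mathrm{Use}(y,w)\bigr).
\]
A \emph{chain} is a sequence of names $y_1<\dots<y_\ell$ such that, for each $j<\ell$, each of $y_1,\dots,y_j$ is used at some step strictly between $y_j$ and $y_{j+1}$.

Sequences receive ordinal \emph{ranks}. The empty sequence has rank $\omega^\omega$. If $s$ has rank $\beta$, then the rank of $s$ followed by $y$ is the largest ordinal below $\beta$ whose G\"odel number is at most $y$, or $0$ if there is none. Let $\varphi$ be the $\Sigma_1$ sentence ``some chain has rank $0$''.

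Whatever $\mathcal M$ is, $\psi\red\varphi$. Let $Y(x)$ and $W(x,z)$ be the two moves of a strategy that wins $\psi$. Put $x_1=0$, $y_j=Y(x_j)$ and $x_{j+1}=\max_{i\le j}W(x_i,y_j)$. Every initial segment of $y_1,y_2,\dots$ is a chain. The ranks decrease until they reach $0$, and by Lemma~\ref{lem:wo}, $\IS(f)$ proves that they do reach $0$.

\subsection{The Machine}

By the recursion theorem, $\mathcal M$ can use its own description, and hence the sentences $\psi$ and $\varphi$. It searches silently for a derivation $D$ of $\psi\vdash\varphi$. If it finds one, it runs the routine of Proposition~\ref{prop:extract} for $D$, and halts when the routine returns. The input is the following code for $(\psi,1)$, with ordinals as in the proof of Theorem~\ref{thm:main}(1).
\begin{itemize}
\item The root program, called on $x$, waits until the counter exceeds $x$ and signals ``new'', say at step $y$. It returns a code that chooses the witness $y$ and ends in a universal leaf with program $u_y$.
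\item The program $u_y$, called on $z$, waits until the counter exceeds $z$ and signals ``use $y$'', say at step $w$. It returns a code that chooses $w$ and ends in the tree of Lemma~\ref{lem:qf} for the matrix. The matrix is true by construction.
\end{itemize}

Each invocation of a routine also receives an ordinal $\alpha<\omega^\omega$, its \emph{target}. It begins by waiting until the counter exceeds the G\"odel number of $\alpha$. The main invocation has target $1$. Consider an invocation with target $\alpha$ for a derivation of height $d>0$, and let $\varepsilon=\omega^{2d-2}$. Its first direct sub-invocation gets the target $\alpha+\varepsilon\omega$. When that one returns, a bound $m$ on the number of remaining ones is known: it is $n+1$ for an induction up to $n$, and $2$ otherwise. These get the targets $\alpha+\varepsilon m,\ \alpha+\varepsilon(m-1),\dots$ in turn, all at least $\alpha+\varepsilon$. A closure stores the target of the invocation that created it, and uses that target whenever it is called.

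Assume, for a contradiction, that $D$ is found. From here on we reason about the actual run of $\mathcal M$, not inside a formal theory.

\begin{lem}\label{lem:run}
The main invocation returns, no conflict is met, and $\varphi$ is true.
\end{lem}

\begin{proof}
Repeated calls can now give different answers, so we adapt goodness, by recursion on the root ordinal. A code is \emph{good in the run} if its finite part is locally correct and every call actually made to one of its programs returns a code for the required premise that has a smaller ordinal and is good in the run. The input code has this property.

The arguments of Appendix~\ref{app:extract} apply to the computations that actually occur. If a conflict between codes good in the run is met, the descent of Lemma~\ref{lem:conflict} is actually carried out. It yields an infinite descending sequence of ordinals, which is impossible. Each actual call to a wrapper makes an actual call to the wrapped program, so $\mathrm{Rep}$ preserves goodness in the run, by induction on the root ordinal of its argument $T'$. Each actual call to a closure is an actual invocation of the premise. So the induction on derivations in Proposition~\ref{prop:extract} shows that every invocation on inputs good in the run returns a code good in the run.

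The main invocation therefore returns such a code for $(\varphi,1)$. The matrix of $\varphi$ does not contain $\cA$, so the part of the code for the chosen instance has no universal leaves and is an ordinary tree. By Lemmas~\ref{lem:qf} and~\ref{lem:conflict}, that instance is true.
\end{proof}

\subsection{No Chain Has Rank Zero}

Since no conflict is met, routines call programs only in $\cA$-elimination, once per invocation of that rule. After passing through any wrappers, such a call reaches exactly one closure, the root program, or one $u_y$. The rest of the work of the wrappers emits no signal and creates no closure.

Call names and closures \emph{objects}, distinguishing closures by their time of creation. Give each invocation a growing set of objects, its \emph{view}. The main invocation starts with the empty view. A direct sub-invocation starts with the current view of its parent. A closure \emph{records} the starting view of the invocation that created it, and an invocation through that closure starts with the recorded view. Every new object joins the views of all invocations in progress.

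A simultaneous induction on time gives three facts.
\begin{enumerate}
\item Each view includes the views recorded by its closures.
\item The view of a nested invocation is included in that of any enclosing invocation.
\item The codes held by an invocation contain only closures in its view, and contain $u_y$ only for $y$ in its view.
\end{enumerate}
Indeed, a called closure lies in the caller's view by the third fact, so the first fact gives the second for the new invocation. The second fact preserves the first when a closure is created, and preserves the third when a result is returned. It follows that \emph{every name used during an invocation belongs to its view}.

Call a view \emph{$\alpha$-safe} if every chain formed from its names has rank at least $\alpha$, and every closure in it has target at least $\alpha$.

\begin{lem}\label{lem:safe}
An invocation for a subderivation $D'$ with target $\alpha$ starts with an $(\alpha+\delta(D'))$-safe view and ends with an $\alpha$-safe view.
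\end{lem}

\begin{proof}
We use induction on the starts and ends of invocations, in order of time.

\emph{Starts.} The empty view is $\omega^\omega$-safe. Consider a direct sub-invocation of an invocation for $D'$ with target $\alpha$. Its derivation has $\delta$ at most $\varepsilon$. For the first one, the claim follows from $\alpha+\varepsilon\omega+\varepsilon\le\alpha+\delta(D')$. A later one starts with the final view of its predecessor, and the predecessor's target is at least the new target plus $\varepsilon$. An invocation through a closure has the same starting view and target as the invocation that created the closure, and a smaller $\delta$.

\emph{Ends.} An $\cA$-introduction only adds a closure with target $\alpha$. Any other rule except $\cA$-elimination ends with its starting view or with the final view of its last sub-invocation. Both are $\alpha$-safe.

In $\cA$-elimination, the view $V$ just before the call is $(\alpha+1)$-safe. Let $X$ be the set of objects created during the call. If the call reaches the root program or some $u_y$, then $X$ has at most one name and no closure. If it reaches a closure, that closure lies in $V$ and so has target at least $\alpha+1$. Its invocation then ends with an $(\alpha+1)$-safe view $V'\supseteq X$. In both cases the closures in $V\cup X$ have targets at least $\alpha$.

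Now let $s$ be a chain of names from $V\cup X$. Its names from $X$ come last. There are three cases.
\begin{itemize}
\item If $s$ has no name from $X$, its rank exceeds $\alpha$.
\item If $s$ has exactly one, then $s$ is a chain of rank above $\alpha$ followed by a name $y$. Because of the initial wait, $y$ exceeds the G\"odel number of $\alpha$. So $s$ has rank at least $\alpha$.
\item Otherwise the call reached a closure. Let $y<y'$ be the first two names of $s$ in $X$. Every earlier member of $s$ is used between steps $y$ and $y'$, hence during the invocation of that closure. So all of $s$ lies in $V'$, and its rank exceeds $\alpha$.\qedhere
\end{itemize}
\end{proof}

The final view of the main invocation contains every name, and it is $1$-safe by Lemma~\ref{lem:safe}. So no chain has rank $0$, contradicting Lemma~\ref{lem:run}. Hence there is no derivation of $\psi\vdash\varphi$, which proves Theorem~\ref{thm:sharp}.\qed

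\end{document}
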